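# Second-Order Online Non-stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the policy regret of a controller depends on the policy gradients $G_t$ that it observes. The best known bounds in these terms contain $\sum_t\|G_t\|$, whereas memoryless learning needs only $\sum_t\|G_t\|^2$. We give a disturbance action controller that changes its policy, whenever possible, along directions that are invisible in the current state. Its bound is never worse than the known one, up to an absolute constant. If the policies have modest memory and the disturbances carry any fixed amount of noise, its expected regret is $\mathcal O\big((\mathbb E\sum_t\|G_t\|^2)^{1/2}\big)$. For sums of sinusoids, such a bound is attainable exactly when the number of spectral lines exceeds the controllability index. On every disturbance sequence, our second-order constant is at most quadratic in that of the best controller that knows the sequence in advance, and no online controller can improve this exponent.

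**Keywords:** Non-stochastic control; Adaptive regret bounds; Persistency of excitation.

## 1. Introduction

This paper concerns the control of a linear system whose disturbances and convex costs are chosen by an adversary. We ask how closely a controller can match the gradient-adaptive guarantees of learning without a state. The answer strengthens the main theorem of Mhaisen and Iosifidis (2023), under its assumptions and within its policy class.

### 1.1 Background & Motivation

In round $t$ the controller sees the state $\boldsymbol x_t\in\mathbb R^{d_x}$, plays $\boldsymbol u_t\in\mathbb R^{d_u}$ and pays $c_t(\boldsymbol x_t,\boldsymbol u_t)$. The state then becomes
$$\boldsymbol x_{t+1}=A\boldsymbol x_t+B\boldsymbol u_t+\boldsymbol w_t. \tag{1}$$
The policy regret $\mathcal R_T$ compares the total cost with that of the best fixed Disturbance Action Controller (DAC) whose parameter has norm at most $\kappa_M$. Let $G_t$ be the cost gradient with respect to this parameter, and let $Q_T\doteq\sum_{t=1}^T\|G_t\|^2$. In the notation of Section 3, Mhaisen and Iosifidis (2023) prove
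$$\mathcal R_T\le 2\sqrt2\,\kappa_M\sqrt{\Big(1+\frac{2lpw\kappa_B}{\delta^2}\Big)\sum_{t=1}^T\max\big(\|G_t\|,\|G_t\|^2\big)}. \tag{2}$$

Without a state, the regret is $\mathcal O(\kappa_M\sqrt{Q_T})$ (Duchi et al., 2011). We call a bound of this form *second-order*. The difference is largest in easy environments: if $\|G_t\|\approx T^{-1/2}$, a second-order bound is constant, while (2) grows as $T^{1/4}$.

The first-order term in (2) is attributed to the lower bound of Gofer (2014), which applies when every change of decision is charged its norm. In control, however, the charge is created by the dynamics and depends on the disturbances. This raises the question: *for which disturbances is a second-order policy regret possible, and can one controller attain it for all of them?*

### 1.2 Methodology and Contributions

A DAC parameter has $p\,d_ud_x$ entries and the state has only $d_x$, so many fixed policies would have led to the current state. Switching among them is free, because the system is already where the new policy would have put it. The free directions change with the disturbances, and successive free moves can reach a policy that no single free move reaches. Our controller uses such moves to follow a gradient descent iterate. It pays for a switch only when waiting has become as expensive as switching.

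We measure the waiting by a *lock-in time*, which depends on the system and the disturbances but not on the costs. The results are as follows.

- **A bound that improves (2).** It is never larger than $8.5$ times (2), and is also at most $24\kappa_M\sqrt{(1+2L)Q_T}$, where $L$ is the largest lock-in time. The controller does not know $L$ (Theorem 1).
- **Noisy and rich disturbances.** Let $\nu$ be the controllability index and let the policy memory be $p\ge3\nu$. Noise in a single coordinate of the disturbance removes the first-order term, even against an adaptive adversary (Theorem 2). For a disturbance with $r$ spectral lines, the term can be removed if and only if $r>\nu$ (Theorem 3).
- **Optimality.** If some controller that knows the disturbances has second-order constant $C_\star$, ours has constant $\mathcal O(1+C_\star^2)$, and the square is unavoidable (Theorem 4). Our bound is also minimax optimal up to an absolute constant (Theorem 5).

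### 1.3 Notation

Vectors are bold. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $X^*$ for the adjoint of a linear map $X$. The Euclidean projection onto $\mathcal M$ is $\Pi_{\mathcal M}$. We set $0/0=0$. The positive constants $c,C$ may change between occurrences.

## 2. Related Work

Agarwal et al. (2019a) introduced DAC policies and proved $\tilde{\mathcal O}(\sqrt T)$ regret. Gradient-adaptive bounds with a first-order term appear in Gofer (2014) for switching costs, in Zhang et al. (2022) for learning with memory, and in (2) for control. The most refined one we know is due to Qiu et al. (2026). For switching prices $\lambda_t$ and a fixed comparator, its main term is $\tilde{\mathcal O}\big((\sum_t\|G_t\|^2+\lambda_t\|G_t\|)^{1/2}\big)$. Theorem 1 replaces $\lambda_t$ by a quantity that is never larger and can be polynomially smaller. Our rule for paid switches adapts the gradient-triggered batching of the last two papers.

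Mhaisen and Iosifidis (2024) reduce control to delayed feedback and obtain optimistic bounds. With zero predictions, these depend on the separate contributions of past decisions to $G_t$, which can be large when $G_t=0$. Their bound and ours are incomparable, and Section 7 gives an instance where they are $\Theta(\sqrt T)$ and $\mathcal O(1)$, respectively. Xu (2026) prices a switch by the gap between two counterfactual states and derives sharp rates in $T$ for general policy classes. Lemma 2 uses the same error identity. Our contribution is to exploit the switches whose gap is zero, through successive projections in the manner of Kaczmarz (1937).

Noisy disturbances have been used to obtain fast rates for strongly convex costs (Agarwal et al., 2019b; Simchowitz et al., 2020). We assume no curvature. Lemma 4 is in the spirit of the fundamental lemma of Willems et al. (2005), and counting spectral lines is classical in adaptive control (Boyd and Sastry, 1986). Our lower bounds hold random signs fixed over blocks of rounds, as do Kumar et al. (2023) and Asgari (2026). We also need the policy gradients to stay small, which we arrange by making the costs telescope.

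## 3. Preliminaries

**System and costs.** As in (2), the matrices are known, $\|A\|_{\rm op}\le1-\delta$ with $\delta\in(0,1]$, $\|B\|\le\kappa_B$ and $\|\boldsymbol w_t\|\le w$. We take $B\neq0$, $\boldsymbol x_1=0$, and $\boldsymbol w_t=0$ for $t\le0$. Each $c_t$ is convex and $l$-Lipschitz, and is revealed after $\boldsymbol u_t$ is played.

**Policy class.** Let $\boldsymbol\phi_t$ stack $\boldsymbol w_{t-1},\dots,\boldsymbol w_{t-p}$. The policy $M=[M^{[1]}|\dots|M^{[p]}]$ plays $M\boldsymbol\phi_t$, and $\mathcal M\doteq\{M:\|M\|\le\kappa_M\}$. If $M$ is used from the first round, the state is $\boldsymbol x_t(M)=\boldsymbol x_t(0)+X_tM$, where the linear maps $X_t$ satisfy
$$X_1=0,\qquad X_{t+1}M=A\,(X_tM)+BM\boldsymbol\phi_t. \tag{3}$$
Thus $\|X_t\|_{\rm op}\le\sqrt p\,w\kappa_B/\delta$. The *switching price* is
$$\lambda_t\doteq\frac{l\,\|X_t\|_{\rm op}}{\delta}\ \le\ \lambda\doteq\frac{l\sqrt p\,w\kappa_B}{\delta^2}.$$

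**Policy regret.** The function $f_t(M)\doteq c_t(\boldsymbol x_t(M),M\boldsymbol\phi_t)$ is convex, and
$$\mathcal R_T\doteq\sum_{t=1}^Tc_t(\boldsymbol x_t,\boldsymbol u_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tf_t(M).$$
We write $M_\star$ for a minimizer. As in (2), $G_t\in\partial f_t(M_t)$, where $M_t$ is the policy played in round $t$. For affine costs, $G_t$ does not depend on the controller.

**Lock-in time.** Let $P_t$ be the orthogonal projector onto $(\ker X_t)^\perp=\operatorname{range}X_t^*$. It extracts the part of a policy that is visible in the state at time $t$. Define
$$m_t\doteq\max\big\{m\in\{0,\dots,t-1\}:\ \|P_tP_{t-1}\cdots P_{t-m+1}\|_{\rm op}>\tfrac12\big\},\qquad L\doteq\max_{t\le T}m_t, \tag{4}$$
where the empty product is the identity.

**Controllability index.** Let $\mathcal C_i\doteq\operatorname{range}[B|AB|\dots|A^{i-1}B]$ and $\mathcal C_0=\{0\}$. Let $\nu\le d_x$ be the least $i\geq1$ with $\mathcal C_i=\mathcal C_{i+1}$. The subspaces increase strictly up to $\mathcal C_\nu$, which is $A$-invariant and contains the range of every $X_t$. We do not assume controllability.

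## 4. `NullOGD-C`

The controller works in epochs. Epoch $k$ has a gradient descent iterate $Z_k$, a shrinkage factor $\beta_k$ and a target $Y_k$. Let $S_k$ be the sum of $G_t$ over the epoch, let $a_k$ be the sum of $\|G_t\|$, and let $D_k\doteq(\sum_{j\le k}a_j^2)^{1/2}$. When the epoch closes, we set
$$
\begin{aligned}
Z_{k+1}&=\Pi_{\mathcal M}\Big(Z_k-\frac{\kappa_M}{6D_k}S_k\Big),\\
\beta_{k+1}&=\max\Big\{\frac78\beta_k,\ \frac{4\|Z_{k+1}-Z_k\|}{\kappa_M}\Big\},\qquad Y_{k+1}=(1-\beta_{k+1})Z_k.
\end{aligned} \tag{5}
$$
Shrinking the target leaves room for the free moves to stay inside $\mathcal M$.

> **Algorithm 1** (`NullOGD-C`)
>
> **Input:** $A,B,\delta,l,p,\kappa_M$. Start with $k=1$ and with $M_1,Z_0,Z_1,Y_1,\beta_1,S_1,a_1$ all zero.
>
> **For** $t=1,2,\dots$:
> 1. Play $\boldsymbol u_t=M_t\boldsymbol\phi_t$. From $c_t$ and $\boldsymbol x_{t+1}$, compute $G_t$, $\boldsymbol w_t$ and $X_{t+1}$.
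> 2. Add $G_t$ to $S_k$ and $\|G_t\|$ to $a_k$.
> 3. If $a_k<\lambda_{t+1}$, make the *free move* $M_{t+1}=Y_k+P_{t+1}(M_t-Y_k)$. Otherwise *jump*: $M_{t+1}=Y_k$.
> 4. If $\|M_{t+1}-Y_k\|\le\beta_k\kappa_M/2$, close the epoch, apply (5), and start epoch $k+1$ with empty sums.

Besides one subgradient query, a round takes $\mathcal O(p\,d_ud_x^3)$ arithmetic operations.

**Theorem 1.** *Under the assumptions of Section 3, `NullOGD-C` plays policies $M_t\in\mathcal M$, and for all $T$,*
$$\mathcal R_T\le24\,\kappa_M\sqrt{\sum_{t=1}^T\|G_t\|^2+2\sum_{t=1}^T\|G_t\|\min\Big\{\lambda_t,\ \sum_{s=t-m_t}^{t-1}\|G_s\|\Big\}}. \tag{6}$$
*In particular,*
$$\mathcal R_T\le24\,\kappa_M\min\Bigg\{\sqrt{Q_T+2\lambda\sum_{t=1}^T\|G_t\|},\ \ \sqrt{(1+2L)\,Q_T}\Bigg\}. \tag{7}$$

**Discussion.** The first branch of (7) is at most $24/(2\sqrt2)<8.5$ times the expression in (2), and it has $\sqrt p$ in place of $p$. The second branch has no first-order term and no additive constant. Both hold on every realized sequence, so the adversary may be adaptive. If jumps are disabled, the proof still gives the second branch, and it then uses neither stability, nor Lipschitz continuity, nor a bound on the disturbances.

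**Proof layout.** Lemma 1 keeps the played policy near the iterate and limits the length of an epoch. Lemma 2 shows that only jumps separate the actual state from the counterfactual one. What remains is the regret of gradient descent over the epochs.

**Lemma 1.** *Let round $t$ belong to epoch $k$, whose first round is $t_0$. Then:*

*(a) $\|M_t-Y_k\|\le\beta_k\kappa_M$, $\ M_t\in\mathcal M$, and $\|Y_k-Z_k\|\le\frac54\beta_k\kappa_M$.*

*(b) $t-t_0\le m_t$ and $\sum_{s=t_0}^{t-1}\|G_s\|\le\lambda_t$.*

*Proof.* From (5), $\|Z_{k+1}-Z_k\|\le\kappa_Ma_k/(6D_k)$, so $\beta_k\le2/3$ for all $k$. Also $\|Z_k-Z_{k-1}\|\le\beta_k\kappa_M/4$. Since $\|Y_k-Z_{k-1}\|\le\beta_k\kappa_M$, the third claim of (a) follows.

The first claim holds at $t=1$, and a free move does not increase the distance to $Y_k$. It remains to check a change of epoch. We have
$$Y_{k+1}-Y_k=(\beta_k-\beta_{k+1})Z_k+(1-\beta_k)(Z_k-Z_{k-1}).$$
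Hence, if epoch $k$ closes in round $t$,
$$\|M_{t+1}-Y_{k+1}\|\le\kappa_M\Big(\frac{\beta_k}2+|\beta_{k+1}-\beta_k|+\frac{\beta_k}4\Big)\le\beta_{k+1}\kappa_M.$$
The last step is immediate if $\beta_{k+1}\ge\beta_k$, and otherwise follows from $\beta_{k+1}\ge\frac78\beta_k$. Since $\|Y_k\|\le(1-\beta_k)\kappa_M$, the first claim implies $M_t\in\mathcal M$.

For (b), let $t>t_0$. A jump always closes the epoch, so rounds $t_0,\dots,t-1$ all made free moves. This gives the bound by $\lambda_t$, as well as
$$M_t-Y_k=P_t\cdots P_{t_0+1}(M_{t_0}-Y_k).$$
The left side has norm above $\beta_k\kappa_M/2$ because the epoch did not close, while $\|M_{t_0}-Y_k\|\le\beta_k\kappa_M$. So the product has norm above $1/2$, and $t-t_0\le m_t$. ∎

From now on, $K$ is the epoch containing round $T$, and $S_K,a_K$ are summed up to round $T$.

**Lemma 2.** $\ \sum_{t=1}^T|c_t(\boldsymbol x_t,\boldsymbol u_t)-f_t(M_t)|\le\kappa_M\sum_{k=1}^Ka_k\beta_k.$

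*Proof.* Let $\boldsymbol e_t\doteq\boldsymbol x_t-\boldsymbol x_t(M_t)$. Since $\boldsymbol u_t=M_t\boldsymbol\phi_t$, equations (1) and (3) give $\boldsymbol e_1=0$ and
$$\boldsymbol e_{t+1}=A\boldsymbol e_t+X_{t+1}(M_t-M_{t+1}).$$
By Lipschitz continuity and a geometric sum, the quantity to be bounded is at most
$$l\sum_{t=1}^T\|\boldsymbol e_t\|\le\frac l\delta\sum_{t<T}\|X_{t+1}(M_t-M_{t+1})\|.$$
For a free move, $M_t-M_{t+1}=(I-P_{t+1})(M_t-Y_k)\in\ker X_{t+1}$, so its term vanishes. Epoch $k$ has at most one jump. By Lemma 1 and the jump condition, it contributes at most $\lambda_{t+1}\beta_k\kappa_M\le a_k\beta_k\kappa_M$. ∎

*Proof of Theorem 1.* Convexity and Lemma 2 give
$$\mathcal R_T\le\underbrace{\sum_k\langle S_k,Z_k-M_\star\rangle}_{(i)}+\underbrace{\sum_k\sum_{t\in\text{epoch }k}\langle G_t,M_t-Z_k\rangle}_{(ii)}+\underbrace{\kappa_M\sum_ka_k\beta_k}_{(iii)}.$$
Lemma 1(a) bounds $(ii)$ by $\frac94\kappa_M\sum_ka_k\beta_k$. Auxiliary Lemma 3 gives $(i)\le\frac{73}6\kappa_MD_K$ and $\sum_ka_k\beta_k\le3.4D_K$. Therefore
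$$\mathcal R_T\le\Big(\frac{73}6+\frac{13}4\cdot3.4\Big)\kappa_MD_K\le24\,\kappa_MD_K. \tag{8}$$
For an epoch that starts at $t_0$,
$$a_k^2=\sum_{t\in\text{epoch }k}\Big(\|G_t\|^2+2\|G_t\|\sum_{s=t_0}^{t-1}\|G_s\|\Big),$$
so Lemma 1(b) turns (8) into (6). For (7), use $\lambda_t\le\lambda$, and $\sum_t\|G_t\|\|G_{t-j}\|\le Q_T$ for each $j=1,\dots,L$. ∎

## 5. Noisy and Rich Disturbances

We now identify disturbances with short lock-in times. For a unit vector $\boldsymbol e$, put $\omega_t\doteq\langle\boldsymbol e,\boldsymbol w_t\rangle$, and define the Hankel determinants
$$d_m(t)\doteq\det(\omega_{t+i+j})_{0\le i,j<m},\qquad d_0\doteq1.$$
Auxiliary Lemma 4 shows that the projectors contract whenever $d_{\nu+1}$ is bounded away from zero.

**Theorem 2.** *Let $p\ge3\nu$, and let $\mathcal F_t$ be the history through round $t$. Suppose that, for some fixed $\boldsymbol e$ and $\sigma>0$, each $\omega_t$ has a conditional density at most $1/\sigma$ given $\mathcal F_{t-1}$. Then, for all $T$, `NullOGD-C` satisfies*
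$$\mathbb E\,\mathcal R_T\le C\kappa_M\sqrt{\mathbb E\sum_{t=1}^T\|G_t\|^2},$$
*where $C$ depends only on $A$, $B$, $p$ and $w/\sigma$.*

For example, an adaptive adversary may choose the costs and disturbances, after which one coordinate of each disturbance receives uniform noise of width $\sigma$. The controller knows neither $\boldsymbol e$ nor $\sigma$.

*Proof.* Expanding in the last entry, $d_{m+1}(t)$ equals $d_m(t)\,\omega_{t+2m}$ plus a function of earlier values of $\omega$. By the density bound, the event $|d_{m+1}(t)|<|d_m(t)|\,\sigma/(4\nu+4)$ has conditional probability at most $1/(2\nu+2)$. A union bound over $m=0,\dots,\nu$ gives
$$\mathbb P\Big(|d_{\nu+1}(t)|\ge\big(\tfrac{\sigma}{4\nu+4}\big)^{\nu+1}\ \Big|\ \mathcal F_{t-1}\Big)\ge\frac12.$$
Call the segment $[t,t+2\nu]$ *good* on this event. By Lemma 4, the $\nu+1$ projectors that follow a good segment have a product of norm at most some $\varrho<1$, which depends only on $A,B,p,w/\sigma$. Fix $n_0$ with $\varrho^{n_0}\le1/2$.

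For $s<t$, take $n=\lfloor(t-s-\nu-1)/(2\nu+1)\rfloor$ consecutive segments starting at $s+1$. Their groups of projectors are disjoint and lie in $(s,t]$. Hence $m_t\ge t-s$ forces fewer than $n_0$ of them to be good. For $n\ge4n_0$, the Azuma–Hoeffding inequality bounds the conditional probability of this by $e^{-n/8}$. So there is $\rho<1$ with $\mathbb P(m_t\ge t-s\mid\mathcal F_s)\le C\rho^{2(t-s)}$ for all $s<t$. Since $G_s$ is $\mathcal F_s$-measurable, Cauchy–Schwarz yields
$$\mathbb E\big[\|G_s\|\|G_t\|\mathbf 1\{m_t\ge t-s\}\big]\le C\rho^{t-s}\big(\mathbb E\|G_s\|^2+\mathbb E\|G_t\|^2\big).$$
The sum over $s<t\le T$ is at most $C\,\mathbb EQ_T$. Apply Jensen's inequality to (6). ∎

In all lower bounds, a *controller* is any causal rule with integrable actions. It may be randomized and need not play DAC policies. The costs are fixed before play.

**Theorem 3.** *Let $p\ge3\nu$. For $t\ge1$, let $\boldsymbol w_t=\sum_{k=1}^r\boldsymbol v_k\zeta_k^t$ be real, where $r\geq1$, the $\boldsymbol v_k\in\mathbb C^{d_x}$ are nonzero, and the $\zeta_k$ are distinct points of the unit circle.*

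*(a) If $r>\nu$, then `NullOGD-C` has $\mathcal R_T\le C\kappa_M\sqrt{Q_T}$ for all $T$ and all admissible costs.*

*(b) If $r\le\nu$, then for all large $T$ and every controller there are $l$-Lipschitz affine costs with $Q_T\le1$ and $\mathbb E\,\mathcal R_T\ge c\,\kappa_MT^{1/4}$.*

*The constants do not depend on $T$.*

The proof is in Appendix A.1. Part (b) holds on every system, and it also rules out second-order bounds with an additive constant.

## 6. Optimality

Fix the system, $p$, $T$ and a disturbance sequence. Let $C_\star$ be the infimum of all $C\ge0$ for which some controller, *given the disturbances in advance*, ensures $\mathbb E\,\mathcal R_T\le C\kappa_M\sqrt{Q_T}$ for all $l$-Lipschitz affine costs.

**Theorem 4.** *(a) For every system, memory $p$ and disturbance sequence, and for all admissible convex costs, `NullOGD-C` satisfies*
$$\mathcal R_T\le34\,(1+16C_\star^2)\,\kappa_M\sqrt{Q_T}.$$

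*(b) The exponent $2$ cannot be lowered. On one fixed system, for each $n\ge4$ there is a finite family of disturbance sequences, all with $C_\star\le Cn^{1/4}$ for an absolute constant $C$. Every controller that is not told the sequence has, on some member and for some $l$-Lipschitz affine costs, $\mathbb E\,\mathcal R_T\ge\frac23 n^{1/2}\kappa_M\sqrt{Q_T}>0$.*

*Proof of (a).* If $L=0$, use (7). Otherwise take $t\le T$ with $m_t=L$, and a unit $U$ with $\|P_t\cdots P_{t-L+1}U\|>1/2$. For $t-L<\tau\le t$, set $V_\tau\doteq P_\tau\cdots P_{t-L+1}U$. Then $1/2<\|V_\tau\|\le1$, and $V_\tau=X_\tau^*\boldsymbol q_\tau$ for some $\boldsymbol q_\tau$. By Pythagoras,
$$\sum_\tau\|V_{\tau+1}-V_\tau\|^2=\sum_\tau\big(\|V_\tau\|^2-\|V_{\tau+1}\|^2\big)\le1.$$
Let $n=\lfloor\sqrt L\rfloor$. These $L$ rounds contain $n$ disjoint intervals of length $n$, and within one of them the squared increments sum to at most $1/n$.

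Apply auxiliary Lemma 5 to that interval, with $\theta$ small enough to make the costs $l$-Lipschitz. It gives $\sqrt{Q_T}\le2\theta/\sqrt n$ and $\mathbb E\,\mathcal R_T\ge\kappa_M\theta/2$. Hence $n\le16C_\star^2$, and
$$1+2L\le2(n+1)^2\le2(1+16C_\star^2)^2.$$
Substitute this in (7). ∎

Part (b) is proved in Appendix A.2. The next result, proved in Appendix A.3, shows that both branches of (7) are sharp.

**Theorem 5.** *Fix $l,w,\kappa_B,p$ and $\delta\le1/2$. Let $8(p+1/\delta+1)\le L_0\le T$ and $0<\gamma\le\delta\lambda$. There are a system with $d_x=2$, $d_u=1$ and a disturbance sequence with $L\le L_0$ such that, for every controller, some $l$-Lipschitz affine costs with $\max_t\|G_t\|\le\gamma$ force*
$$\mathbb E\,\mathcal R_T\ge c\,\kappa_M\sqrt{T\min\{L_0\gamma^2,\ \lambda\gamma\}},$$
*where $c$ is an absolute constant.*

Under the same constraints, Theorem 1 gives this expression as an upper bound, with constant $24\sqrt3$. The case $L_0=T$ shows that the first-order term, with price $\lambda$, is necessary when nothing is known about the disturbances.

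## 7. Example & Conclusion

Take the scalar system $A=0$, $B=1$, with $p=3$ and $l=w=1$. Let $w_t=0$ when $t\bmod10\in\{0,1,2\}$, and $w_t=1$ otherwise. Use the costs
$$c_t(x,u)=\frac{u}{2\sqrt T}+\frac{u-x}{4}\,\mathbf 1\big\{t\bmod10\in\{7,8,9,0\}\big\}.$$
Here $X_tM=M\boldsymbol\phi_{t-1}$, so $X_t=0$ once per period and $L\le9$. Whenever the indicator equals one, $\boldsymbol\phi_t=\boldsymbol\phi_{t-1}$. Thus $G_t=\boldsymbol\phi_t^\top/(2\sqrt T)$ in all rounds, and $Q_T\le3/4$. The guarantees compare as follows.

| Guarantee | Value on this instance |
|---|---|
| Mhaisen and Iosifidis (2024), zero predictions | $\Theta(T^{1/2})$ |
| Bound (2) | $\Theta(T^{1/4})$ |
| Qiu et al. (2026), with prices $\lambda_t$ | $\tilde\Theta(T^{1/4})$ |
| Theorem 1 | at most $91\,\kappa_M$ |

The first-order term in adaptive control bounds is therefore caused by disturbances that keep part of the policy visible in the state for a long time. One controller avoids the term when this does not happen, and pays the minimax price when it does. We have not optimized the condition $p\ge3\nu$ or the constants of Theorems 2 and 3, which can be large for weak noise or poorly controllable systems.

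## 8. Auxiliary Lemmas

**Lemma 3.** *The updates (5) satisfy $\sum_{k\le K}\langle S_k,Z_k-M_\star\rangle\le\frac{73}6\kappa_MD_K$ and $\sum_{k\le K}a_k\beta_k\le3.4\,D_K$.*

*Proof.* Set $D_0=0$. Since $a_k^2/D_k\le2(D_k-D_{k-1})$, we have $\sum_ka_k^2/D_k\le2D_K$.

The first claim is the usual analysis of projected gradient descent. Epochs with $D_k=0$ contribute nothing. For the others, with $\eta_k=\kappa_M/(6D_k)$,
$$\langle S_k,Z_k-M_\star\rangle\le\frac{\|Z_k-M_\star\|^2-\|Z_{k+1}-M_\star\|^2}{2\eta_k}+\frac{\eta_ka_k^2}2.$$
The $\eta_k$ do not increase and $\mathcal M$ has diameter $2\kappa_M$. So the sum is at most $2\kappa_M^2/\eta_K+\kappa_MD_K/6=\frac{73}6\kappa_MD_K$.

For the second claim, let $W\doteq\sum_{k\le K}\beta_k^2D_k$. From (5), $\beta_{k+1}^2\le\frac{49}{64}\beta_k^2+\frac49a_k^2/D_k^2$ and $\beta_k^2\le\frac49$. Using $\beta_1=0$,
$$W=\sum_k\beta_k^2D_{k-1}+\sum_k\beta_k^2(D_k-D_{k-1})\le\frac{49}{64}W+\frac89D_K+\frac49D_K.$$
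Hence $W\le\frac{256}{45}D_K$. By Cauchy–Schwarz, $\sum_ka_k\beta_k\le\sqrt{2D_KW}\le3.4\,D_K$. ∎

**Lemma 4.** *Let $p\ge3\nu$ and $t>2\nu$. Suppose that $s\doteq|d_{\nu+1}(t-2\nu)|/((\nu+1)w)^\nu$ is positive. Then, for some $c>0$ that depends only on $(A,B)$,*
$$\|P_{t+\nu+1}\cdots P_{t+1}\|_{\rm op}^2\le1-\frac{c\,s^2}{p\,w^2}.$$

*Proof.* Constants below depend only on $(A,B)$. The matrix $H=(\omega_{t-i-j})_{0\le i,j\le\nu}$ has determinant $d_{\nu+1}(t-2\nu)$ and operator norm at most $(\nu+1)w$. Hence $\|H^{-1}\|_{\rm op}\le1/s$.

*Step 1: every reachable pair comes from a fixed policy.* We claim that for $t<\tau\le t+\nu$ and $(\boldsymbol y,\boldsymbol u)\in\mathcal C_\nu\times\mathbb R^{d_u}$ there is a parameter $\Delta$ with
$$X_\tau\Delta=\boldsymbol y,\qquad\Delta\boldsymbol\phi_\tau=\boldsymbol u,\qquad\|\Delta\|\le C\|(\boldsymbol y,\boldsymbol u)\|/s. \tag{9}$$
Since $\mathcal C_{\nu+1}=\mathcal C_\nu$, there are matrices $F_0=I,F_1,\dots,F_\nu$ with $\sum_{i=0}^\nu A^{\nu-i}BF_i=0$. Put $N_0=0$ and $N_{i+1}=AN_i+BF_i$, so that $N_{\nu+1}=0$. The range of $N_i-A^{i-1}B$ lies in $\mathcal C_{i-1}$. By induction, the ranges of $N_1,\dots,N_\nu$ span $\mathcal C_\nu$. We can therefore write
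$$\boldsymbol y=\sum_{i=0}^\nu N_i\boldsymbol g_i,\qquad\boldsymbol u=\sum_{i=0}^\nu F_i\boldsymbol g_i,\qquad\|\boldsymbol g_i\|\le C\|(\boldsymbol y,\boldsymbol u)\|,$$
by choosing $\boldsymbol g_1,\dots,\boldsymbol g_\nu$ first and $\boldsymbol g_0$ last.

Let $[\boldsymbol h_0|\dots|\boldsymbol h_\nu]=[\boldsymbol g_0|\dots|\boldsymbol g_\nu]H^{-1}$, and define $\boldsymbol z_n\doteq\sum_{j=0}^\nu\boldsymbol h_j\,\omega_{n-(\tau-t)-j}$. Then $\boldsymbol z_{\tau-i}=\boldsymbol g_i$, and $\boldsymbol z_n=0$ for $n\le1$. The actions $\sum_iF_i\boldsymbol z_{n-i}$ use disturbances at lags between $1$ and $3\nu$. So they are the actions of a fixed DAC parameter $\Delta$, whose norm obeys (9). The sequence $\sum_iN_i\boldsymbol z_{n-i}$ solves (3) for these actions, so it equals $X_n\Delta$. Taking $n=\tau$ proves the claim.

*Step 2: contraction.* Take $V_{t+1}\in\operatorname{range}P_{t+1}$, set $V_{\tau+1}=P_{\tau+1}V_\tau$, and write $V_\tau=X_\tau^*\boldsymbol q_\tau$. The point $\boldsymbol y_{t+1}\doteq X_{t+1}V_{t+1}$ lies in $\mathcal C_\nu$. Hence there is a trajectory $\boldsymbol y_{\tau+1}=A\boldsymbol y_\tau+B\boldsymbol u_\tau$ with $\boldsymbol y_{t+\nu+1}=0$, whose states and actions have norm at most $C\|\boldsymbol y_{t+1}\|\le C\sqrt p\,w\|V_{t+1}\|$.

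Let $\Delta_\tau$ realize $(\boldsymbol y_\tau,\boldsymbol u_\tau)$ as in (9). By (3), $X_{\tau+1}\Delta_\tau=\boldsymbol y_{\tau+1}$. Therefore
$$\|V_{t+1}\|^2=\sum_{\tau=t+1}^{t+\nu}\big(\langle\boldsymbol q_\tau,\boldsymbol y_\tau\rangle-\langle\boldsymbol q_{\tau+1},\boldsymbol y_{\tau+1}\rangle\big)=\sum_{\tau=t+1}^{t+\nu}\langle V_\tau-V_{\tau+1},\Delta_\tau\rangle.$$
By Cauchy–Schwarz and Pythagoras, the right side is at most
$$\frac{C\sqrt p\,w}{s}\,\|V_{t+1}\|\,\big(\|V_{t+1}\|^2-\|V_{t+\nu+1}\|^2\big)^{1/2}.$$
Rearranging gives the lemma. ∎

**Lemma 5.** *Fix the disturbances, vectors $\boldsymbol q_t$ and a number $\theta>0$, and put $V_t\doteq X_t^*\boldsymbol q_t$. Take $N$ disjoint intervals of length $n$ in $[1,T]$, starting at $t_1,\dots,t_N$, and signs $\xi_1,\dots,\xi_N$. For $t=t_i+j$ with $0\le j<n$, and $\boldsymbol y\doteq\boldsymbol x-\boldsymbol x_t(0)$, let*
$$c_t(\boldsymbol x,\boldsymbol u)=\theta\xi_i\Big[\big(1-\tfrac jn\big)\langle\boldsymbol q_t,\boldsymbol y\rangle-\big(1-\tfrac{j+1}n\big)\langle\boldsymbol q_{t+1},A\boldsymbol y+B\boldsymbol u\rangle\Big].$$
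*Let all other costs be zero. Then, in these intervals,*
$$G_t=\theta\xi_i\Big[\tfrac1nV_t+\big(1-\tfrac{j+1}n\big)(V_t-V_{t+1})\Big].$$
*For every controller, even one that knows the disturbances, some choice of signs gives*
$$\mathbb E\,\mathcal R_T\ge\kappa_M\theta\Big(\frac13\sum_i\|V_{t_i}\|^2\Big)^{1/2}.$$
*If $N=1$, the factor $1/3$ can be omitted.*

*Proof.* The formula for $G_t$ follows from (3). Along any trajectory, $\boldsymbol y_t=\boldsymbol x_t-\boldsymbol x_t(0)$ obeys $\boldsymbol y_{t+1}=A\boldsymbol y_t+B\boldsymbol u_t$. So the costs of interval $i$ telescope to $\theta\xi_i\langle\boldsymbol q_{t_i},\boldsymbol y_{t_i}\rangle$.

Draw the signs independently and uniformly. Since $\boldsymbol y_{t_i}$ is determined before $\xi_i$ is revealed, the controller's expected cost is zero. The best policy has cost $-\kappa_M\theta\,\Xi$, where $\Xi=\|\sum_i\xi_iV_{t_i}\|$. With $v=\sum_i\|V_{t_i}\|^2$, expansion gives $\mathbb E\,\Xi^2=v$ and $\mathbb E\,\Xi^4\le3v^2$. Hölder's inequality then gives $\mathbb E\,\Xi\ge\sqrt{v/3}$. For $N=1$ we have $\Xi=\sqrt v$. Some choice of signs attains at least the average. ∎

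## References

- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh (2019a). Online control with adversarial disturbances. *ICML*.
- N. Agarwal, E. Hazan, K. Singh (2019b). Logarithmic regret for online control. *NeurIPS*.
- K. Asgari (2026). Optimal regret for online storage control via cumulative policies. arXiv:2609.21262.
- S. Boyd, S. Sastry (1986). Necessary and sufficient conditions for parameter convergence in adaptive control. *Automatica* 22(6).
- J. Duchi, E. Hazan, Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
- E. Gofer (2014). Higher-order regret bounds with switching costs. *COLT*.
- S. Kaczmarz (1937). Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A* 35.
- R. Kumar, S. Dean, R. Kleinberg (2023). Online convex optimization with unbounded memory. *NeurIPS*.
- N. Mhaisen, G. Iosifidis (2023). Adaptive online non-stochastic control. arXiv:2310.02261.
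- N. Mhaisen, G. Iosifidis (2024). Optimistic online non-stochastic control via FTRL. arXiv:2404.03309.
- H. Qiu, A. Jacobsen, E. Esposito, M. Zhang (2026). Parameter-free dynamic regret: time-varying movement costs, delayed feedback, and memory. *ICML*. arXiv:2602.06902.
- M. Simchowitz, K. Singh, E. Hazan (2020). Improper learning for non-stochastic control. *COLT*.
- J. Willems, P. Rapisarda, I. Markovsky, B. De Moor (2005). A note on persistency of excitation. *Systems & Control Letters* 54(4).
- Y. Xu (2026). Online control via counterfactual tracking. arXiv:2607.13029.
- Z. Zhang, A. Cutkosky, I. Paschalidis (2022). Adversarial tracking control via strongly adaptive online learning with memory. *AISTATS*.

## Appendix

### A.1 Proof of Theorem 3

**(a)** Choose a real unit vector $\boldsymbol e$ with $\boldsymbol e^\top\boldsymbol v_k\ne0$ for all $k$. For this argument, extend $\omega_t=\sum_k(\boldsymbol e^\top\boldsymbol v_k)\zeta_k^t$ to all integers $t$. We first show that $d_{\nu+1}\not\equiv0$, by the classical argument behind Kronecker's rationality criterion.

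Suppose otherwise. Since $d_1\not\equiv0$, there is $1\le m\le\nu$ with $d_m\not\equiv0$ and $d_{m+1}\equiv0$. The Desnanot–Jacobi identity gives
$$d_m(t)\,d_m(t+2)-d_m(t+1)^2=d_{m+1}(t)\,d_{m-1}(t+2)=0.$$
So both neighbours of a nonzero value of $d_m$ are nonzero, and $d_m$ vanishes nowhere. Among the vectors $(\omega_t,\dots,\omega_{t+m})$, any $m$ consecutive ones are thus independent and any $m+1$ consecutive ones are dependent. They all lie in one hyperplane. Its normal vector defines a nonzero polynomial of degree at most $m$ that vanishes at every $\zeta_k$. This contradicts $r>\nu$.

Now $d_{\nu+1}(t)$ is a nonzero combination of some number $J$ of sequences $z^t$, with distinct $z$ on the unit circle. Since the $J\times J$ Vandermonde matrix of these $z$ is invertible, the maximum of $|d_{\nu+1}|$ over any $J$ consecutive integers is at least a fixed positive number. By Lemma 4, disjoint groups of projectors with a uniform contraction factor occur with bounded gaps. Hence $\sup_tm_t<\infty$, and (7) applies.

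**(b)** For $t>p$ we have $M\boldsymbol\phi_t=\sum_k\boldsymbol\mu_k(M)\zeta_k^t$, where $\boldsymbol\mu_k(M)=\sum_j\zeta_k^{-j}M^{[j]}\boldsymbol v_k$. Put $R_k=(\zeta_kI-A)^{-1}B$. By (3), $X_t$ differs from the map $M\mapsto\sum_k\zeta_k^tR_k\boldsymbol\mu_k(M)$ by a geometrically decaying term.

For a set $\mathcal S$ of indices, let $\chi(z)=\prod_{k\in\mathcal S}(\zeta_k-z)$. The polynomials $\chi(z)/(\zeta_k-z)$, $k\in\mathcal S$, form a basis of those of degree below $|\mathcal S|$. So, over $\mathbb C$,
$$\sum_{k\in\mathcal S}\operatorname{range}R_k=\chi(A)^{-1}\mathcal C_{|\mathcal S|}.$$
Since $r\le\nu$, we have $\dim\mathcal C_{r-1}<\dim\mathcal C_r$. Hence some $\boldsymbol q\in\mathbb C^{d_x}$ satisfies $\boldsymbol q^\top R_1\ne0$ and $\boldsymbol q^\top R_k=0$ for $k\ge2$. The functional $M\mapsto\boldsymbol q^\top R_1\boldsymbol\mu_1(M)$ is nonzero on real matrices. After multiplying $\boldsymbol q$ by a scalar, its real part is nonzero too. With $\boldsymbol q_t=\operatorname{Re}(\zeta_1^{-t}\boldsymbol q)$, the matrices $V_t=X_t^*\boldsymbol q_t$ thus converge geometrically to some $V\ne0$.

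Apply Lemma 5 with $n=\lceil\sqrt T\rceil$ and $N\ge\sqrt T/4$ intervals in the second half of the horizon. For large $T$, $\|G_t\|\le2\theta\|V\|/n$ and $\|V_{t_i}\|\ge\|V\|/2$. The $\boldsymbol q_t$ are bounded. So a small $\theta$, independent of $T$, makes the costs $l$-Lipschitz and ensures $Q_T\le1$. The lemma gives $\mathbb E\,\mathcal R_T\ge c\,\kappa_MT^{1/4}$. ∎

### A.2 Proof of Theorem 4(b)

Let $d_x=3$, $d_u=p=w=1$, $B=(1,0,0)^\top$ and $A\boldsymbol x=(0,x^{(1)}/2,0)^\top$. Identify $M$ with a vector in $\mathbb R^3$. Then
$$\boldsymbol x_t-\boldsymbol x_t(0)=(u_{t-1},\,u_{t-2}/2,\,0)^\top,\qquad\ker X_t=\{\boldsymbol\phi_{t-1},\boldsymbol\phi_{t-2}\}^\perp.$$
Set $\varepsilon=n^{-1/2}$ and $T=2n+2$, and fix orthonormal $\boldsymbol a_1,\boldsymbol b_1$. For signs $s_1,\dots,s_n$, define the disturbances through
$$\boldsymbol\phi_{2k}=\boldsymbol a_k,\quad\boldsymbol\phi_{2k+1}=\boldsymbol b_k,\qquad\boldsymbol a_{k+1}=\boldsymbol a_k\cos\varepsilon+s_k\boldsymbol b_k\sin\varepsilon,\quad\boldsymbol b_{k+1}=\boldsymbol a_k\times\boldsymbol b_k.$$
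Each pair $\boldsymbol a_k,\boldsymbol b_k$ is orthonormal, and $\boldsymbol b_k\in\ker X_t$ for $t\in\{2k,2k+1\}$. Call these two rounds *stage $k$*, and put $s_{n+1}=1$.

**A controller that knows the signs.** Replace line 3 of Algorithm 1 by the following free move. Let $E$ be the difference between the current policy and the target. To produce a policy for stage $k$, add the multiple of $\boldsymbol b_k$ that makes $\langle E,\boldsymbol b_k\rangle=-s_k\alpha_k$, where $\alpha_k=\langle E,\boldsymbol a_k\rangle$. Within an epoch, this gives $\alpha_{k+1}=(\cos\varepsilon-\sin\varepsilon)\alpha_k$, and the factor lies in $(0,1-\varepsilon/2]$.

In the first stage for which the epoch makes a move, $\|E\|^2$ at most doubles. In a later stage $k$, the coordinates of $E$ in the orthonormal basis $\boldsymbol a_{k-1},\boldsymbol b_{k-1},\boldsymbol b_k$ have magnitudes $|\alpha_{k-1}|,|\alpha_{k-1}|,|\alpha_k|$. So $\|E\|$ never exceeds $\sqrt3$ times its initial value, and the epoch closes within $\mathcal O(1/\varepsilon)$ rounds.

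The change of epoch in Lemma 1 is unaffected. In the proof of Theorem 1, term $(iii)$ vanishes, and the coefficient of $(ii)$ becomes $\frac54+\sqrt3\le\frac{13}4$. Thus (8) still holds. This controller may leave $\mathcal M$, which the definition of $C_\star$ allows. By Cauchy–Schwarz, $D_K^2\le CQ_T/\varepsilon$, so $C_\star\le Cn^{1/4}$.

**A controller that does not know the signs.** Draw $\xi,s_1,\dots,s_n$ as independent uniform signs, and let $\rho_k=1-(k-1)/n$. For $k=1,\dots,n$, charge in round $2k+2$ the cost
$$\theta\xi\big[\rho_ku_{2k}-\rho_{k+1}u_{2k+2}+\rho_{k+1}s_k\sin\varepsilon\;u_{2k+1}\big],$$
and charge nothing in other rounds. This is an affine function of the current state and action, and it is $l$-Lipschitz for small $\theta$. Its policy gradient is $\theta\xi(\rho_k-\rho_{k+1}\cos\varepsilon)\boldsymbol a_k$, of norm at most $\theta(1/n+\varepsilon^2/2)$. So $0<\sqrt{Q_T}\le3\theta/(2\sqrt n)$. The total cost is
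$$\theta\xi\Big[u_2+\sin\varepsilon\sum_{k=1}^n\rho_{k+1}s_ku_{2k+1}\Big].$$
The action $u_2$ is independent of $\xi$. The sign $s_k$ is first revealed after $u_{2k+1}$ is played, so it is independent of $(\xi,u_{2k+1})$. Hence the controller's expected cost is zero.

For the policy $M=-\kappa_M\xi\boldsymbol a_1$, the sum over $k$ also has mean zero, because $\boldsymbol b_k$ does not depend on $s_k$. Its expected cost is therefore $-\kappa_M\theta$. Some choice of signs gives
$$\mathbb E\,\mathcal R_T\ge\kappa_M\theta\ge\tfrac23\sqrt n\,\kappa_M\sqrt{Q_T}.\qquad∎$$

### A.3 Proof of Theorem 5

Let $\alpha=1-2\delta$ and
$$A=\begin{pmatrix}\alpha&0\\\delta&\alpha\end{pmatrix},\qquad B=\begin{pmatrix}\kappa_B\\0\end{pmatrix},$$
so that $\|A\|_{\rm op}\le1-\delta$. The coordinates of $\boldsymbol y_t=\boldsymbol x_t-\boldsymbol x_t(0)$ satisfy
$$y^{(2)}_{t+2}-2\alpha y^{(2)}_{t+1}+\alpha^2y^{(2)}_t=\delta\kappa_Bu_t,\qquad\delta y_t^{(1)}=y^{(2)}_{t+1}-\alpha y^{(2)}_t. \tag{10}$$

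**Disturbances.** Fix a smooth function $\Psi:\mathbb R\to[0,1]$ of period $8$ that is $0$ on $[0,2]$ and $1$ on $[3,6]$. Put
$$C_0=\|\Psi''\|_\infty+4\|\Psi'\|_\infty+4,\qquad b=\lfloor L_0/8\rfloor\ge p+1/\delta,\qquad h=\frac{w}{C_0\delta^2}.$$
Let $\psi_t=h\Psi(t/b)$ for $t\ge0$, and $\psi_t=0$ otherwise. With $\nabla\psi_t=\psi_{t+1}-\psi_t$, take $\boldsymbol w_t=(\omega_t,0)^\top$, where
$$\omega_t=\psi_{t+2}-2\alpha\psi_{t+1}+\alpha^2\psi_t=\nabla^2\psi_t+4\delta\nabla\psi_t+4\delta^2\psi_t.$$
Then $\omega_t=0$ for $t\le0$. Since $1/b\le\delta$, also $|\omega_t|\le C_0h\delta^2=w$.

Let $\mu_j$ be the first entry of $M^{[j]}$. By (10), the second coordinate of $X_tM$ is $\delta\kappa_B\sum_{j=1}^p\mu_j\psi_{t-j}$. For $t\equiv2b\pmod{8b}$, the values $\psi_t,\dots,\psi_{t-p}$ all vanish, so (10) gives $X_t=0$. Hence $L<8b\le L_0$.

**Costs.** Take $\boldsymbol q_t=(0,1)^\top$. When $t\bmod8b\in[4b,6b]$, the matrix $X_t^*\boldsymbol q_t$ equals a fixed $V$ with
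$$\|V\|=\delta\kappa_Bh\sqrt p=\frac{\delta\lambda}{C_0l}.$$
Let $n=\min\{b,\lfloor\lambda/\gamma\rfloor\}\ge1/(2\delta)$ and $\theta=\gamma nl/(5\delta\lambda)\le l/(5\delta)$. There are at least $T/(16b)$ full periods. Each holds at least $b/n$ disjoint intervals of length $n$ in positions $4b,\dots,6b-1$. Apply Lemma 5 to these $N\ge T/(16n)$ intervals.

The costs have Lipschitz constant at most $\theta(1/n+3\delta)\le l$, and $\|G_t\|\le\theta\|V\|/n=\gamma/(5C_0)\le\gamma$. The lemma gives
$$\mathbb E\,\mathcal R_T\ge\frac{\kappa_M\gamma n}{5C_0}\sqrt{\frac{T}{48n}}.$$
Since $n\ge\frac1{16}\min\{L_0,\lambda/\gamma\}$, the theorem follows. ∎
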